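# Among Regular Ranking Losses, Only the Quadratic Softmax Approximation Is Tractable Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking models over large catalogs are usually trained with a cheaper substitute for the Softmax (**SM**) loss. Pu et al. (2025) obtained the quadratic **RG** losses from a Taylor expansion of **SM**. We show that, within a broad class, theirs is the only choice that can always be trained efficiently to global optimality, unless P = NP.

Call a loss *regular* if it is convex and analytic, sees the catalog only through the distribution of scores, and has a nondegenerate Taylor expansion at uniform clicks, uniformly in the catalog size. We study unregularized matrix factorization with user intercepts, at any fixed rank $K\ge1$, and prove a dichotomy. Either a regular loss equals **RG** up to scaling once the intercept is minimized out, and training is an eigenvector computation, or training to inverse-polynomial accuracy is NP-hard on data with repeated interactions. The loss need not be a sum over matrix entries.

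For sampled losses we prove more. Every regular nonnegative loss with a fixed number of uniformly sampled negatives has an optimal value that is NP-hard to approximate within an additive constant. This holds on binary data and at every fixed rank. It covers sampled softmax, pairwise and pointwise logistic losses, a weighted squared loss, and even the second-order expansion of sampled softmax.

## 1 Introduction

Similarity learning embeds users and items in a common space and ranks items by inner products. Ranking metrics such as **DCG** are discontinuous, so the embeddings are fitted with a surrogate loss. Surrogates are traditionally compared by their consistency with the metric and by the cost of one training step.

Pu et al. (2025) addressed both criteria. They expanded **SM** to second order at the zero score vector and obtained two consistent losses, **RG$^2$** and **RG$^\times$**, which they fitted by alternating least squares (**ALS**). They also expanded Sampled Softmax (**SSM**) to relate negative sampling to weighted squared losses (**WSL**).

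Their work raises two questions. *First*, must the expansion stop at second order? Another convex loss might follow **SM** more closely and still allow efficient training to optimality. *Second*, does the link between sampling and weighting preserve this efficiency? The cost of one step answers neither question, because the factorized problem is not convex.

We answer both questions for regular losses (Definition 1) in fixed-rank matrix factorization (**MF**), with user intercepts and no regularizer. Table 1 lists some consequences.

**Table 1: Complexity of MF training at every fixed rank.** Here $a$ is the score of the clicked item, $o$ is the score vector, and $\mathbb E$ averages over the catalog. The last four rows are averaged over independent uniform items $Y_1,\dots,Y_n$.

| Loss | Formula | Complexity |
|---|---|---|
| **RG$^2$** | $-a+\frac12\mathbb E(o+1)^2$ | polynomial |
| **RG$^\times$** | $-a+\frac12\mathbb E(o+1)^2-\frac12(\mathbb Eo)^2$ | polynomial |
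| **SM**, up to a constant | $-a+\log\mathbb Ee^{o}$ | NP-hard at inverse-polynomial accuracy |
| **SSM** (**BPR** if $n=1$) | $\log(1+\sum_i e^{o_{Y_i}-a})$ | NP-hard at constant accuracy |
| **BCE** | $\log(1+e^{-a})+\sum_i\log(1+e^{o_{Y_i}})$ | NP-hard at constant accuracy |
| **WSL**, $\alpha>0$ | $\alpha(a-1)^2+o_{Y_1}^2$ | NP-hard at constant accuracy |
| Expanded **SSM** | second-order Taylor polynomial of **SSM** at $0$ | NP-hard at constant accuracy |

Our contributions are the following.

- We classify the regular losses. Each is either equivalent to **RG** or NP-hard to train to inverse-polynomial accuracy, already at rank one (Theorem 4). The hard datasets contain repeated interactions.
- We locate the hardness in the Taylor remainder. Whatever its first nonzero term is, that term can encode every homogeneous polynomial of some fixed degree $k\ge3$. At rank one, even the optimal rankings are NP-hard to compute (Corollary 10).
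- We prove hardness at constant accuracy, on binary data, for all regular nonnegative losses with a fixed number of uniform negatives (Theorem 5). The **RG** losses escape this theorem because they are unbounded below in the clicked score.

Section 2 reviews earlier work and Section 3 defines the setting. Section 4 presents the results and the two reductions, and Section 5 concludes. Supporting lemmas are proved in the appendix.

## 2 Related Works

### 2.1 Consistency and Efficiency of Ranking Losses

Cossock and Zhang (2006) and Ravikumar et al. (2011) established consistency of regression and Bregman losses for **DCG** and **NDCG**. Weighted squared losses (Hu et al., 2008) and sampled pairwise losses (Rendle et al., 2009) are standard ways to make training steps cheap. Pu et al. (2026) compare softmax-family losses by consistency, smoothness, bias and cost per epoch. These analyses do not determine the complexity of finding the best model of a given rank.

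### 2.2 Complexity of Low-Rank Approximation

The unweighted squared loss is solved by the singular value decomposition (Eckart and Young, 1936). The closest hardness results we know concern individual entrywise losses. Gillis and Glineur (2011) proved that weighted rank-one approximation is NP-hard when the weights are part of the input. Gillis and Vavasis (2018) treated the $\ell_1$ and $\ell_0$ losses, and Gillis et al. (2026) treated entrywise power factorization at rank two. In the other direction, Ban et al. (2019) gave approximation schemes for $\ell_p$ losses with $0<p<2$ at fixed rank. Yan et al. (2025) study the complexity of local optima in contrastive learning.

Our results instead cover a class defined by axioms, which contains pointwise, pairwise and listwise losses.

### 2.3 Techniques Used

The hard polynomials are due to Motzkin and Straus (1965) and Nesterov (2003). Representing polynomials through powers of linear forms and rational quadrature goes back to Hilbert and Hausdorff (see Reznick, 1992). We combine it with limited independence (Joffe, 1974). The exchange argument in Section 4.3 is the crossing argument of Aubry and Le Daeron (1983).

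## 3 Preliminaries

### 3.1 Ranking with Matrix Factorization

There are $N$ items. For $u,v\in\mathbb R^N$, write $\mathbb Eu=\frac1N\sum_yu_y$, $\langle u,v\rangle=\mathbb E[uv]$ and $\|u\|^2=\langle u,u\rangle$. A vector is *centered* if $\mathbb Eu=0$, and $\Pi_V$ is the orthogonal projection onto $V$. For other vectors, $z\cdot z'$ and $|z|$ denote the usual inner product and norm.

A dataset $D$ is a list of user–item pairs in which $(x,y)$ occurs $r_{x,y}$ times. It is *binary* if every $r_{x,y}\le1$. Put
$$|\mathcal I_x|=\sum_yr_{x,y},\qquad w_x=\frac{|\mathcal I_x|}{|D|},\qquad \delta_x(y)=\frac{Nr_{x,y}}{|\mathcal I_x|}-1 .$$
The centered vector $\delta_x$ is the regression target of **RG$^2$**.

A loss $\ell(a;o)$ is defined for $a\in\mathbb R$ and $o\in\mathbb R^N$, for every $N$. A click on $y$ costs $\ell(o_y;o)$, so a user with target $\delta$ has mean loss
$$L(o;\delta)=\mathbb E_y\big[(1+\delta(y))\,\ell(o_y;o)\big].$$
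We write $L_0(o)=L(o;0)$ for the loss under uniform clicks.

For item factors $Q\in\mathbb R^{N\times K}$, define
$$J(Q)=\inf_{b_x\in\mathbb R,\;P_x\in\mathbb R^K}\ \sum_xw_x\,L(b_x\mathbf 1+QP_x;\delta_x),\qquad \mathrm{OPT}=\inf_QJ(Q).$$
The intercepts $b_x$ do not affect rankings.

The *training problem* is to find a rational $Q$ with $J(Q)\le\mathrm{OPT}+\varepsilon$. The counts and $1/\varepsilon$ are given in unary. The loss and the rank are fixed, and constants may depend on them.

### 3.2 Regular Losses

**Definition 1.** A loss is *regular* if the following hold for some $c\in\mathbb R$.

1. *Symmetry.* $\ell(a;o)$ depends on $o$ only through the empirical distribution of its entries, also across different $N$.
2. *Convexity.* For each $N$, $\ell$ is convex and real-analytic on $\mathbb R^{1+N}$.
3. *Nondegeneracy.* $L_0$ is minimized at $c\mathbf 1$, its Hessian there is positive definite on centered vectors, and $\partial_a\ell(c;c\mathbf 1)<0$. In addition, either $\ell$ is *shift-invariant*, meaning $\ell(a+t;o+t\mathbf 1)=\ell(a;o)$, or the second derivative of $L_0$ along $\mathbf 1$ is positive everywhere.
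4. *Uniformity.* $\ell$ has a bounded holomorphic extension to a complex polydisc about $(c;c\mathbf 1)$, with radius and bound independent of $N$.

The intercept absorbs $c$, so we take $c=0$ and put $\ell_0=\ell(0;0)$. By symmetry, for centered $o$,
$$L(b\mathbf 1+o;\delta)=\ell_0+\tfrac\beta2b^2+\tfrac\mu2\|o\|^2-\rho\langle\delta,o\rangle+\text{terms of order at least 3 in }(b,o,\delta).\tag{1}$$
The constants $\rho,\mu>0$ and $\beta\ge0$ do not depend on $N$. We have $\beta=0$ exactly when $\ell$ is shift-invariant. Set $\kappa=\rho^2/(2\mu)$.

### 3.3 RG Losses and Sampled Losses

**Definition 2.** A regular loss is of ***RG** type* if, for all $N$, all targets $\delta$ and all centered $o$,
$$\inf_bL(b\mathbf 1+o;\delta)=\ell_0-\rho\langle\delta,o\rangle+\tfrac\mu2\|o\|^2 .$$

**Definition 3.** A loss is a *nonnegative sampled loss* if $\ell(a;o)=\mathbb E\,f(a;o_{Y_1},\dots,o_{Y_n})$. Here $n$ is fixed, the $Y_i$ are independent uniform items, and $f\ge0$ is convex and real-analytic.

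Every loss in Table 1 is regular. One takes $c=-\log n$ for **BCE**, $c=\alpha/(1+\alpha)$ for **WSL**, and $c=0$ otherwise. Both **RG$^2$** and **RG$^\times$** are of **RG** type, with $\rho=\mu=1$. **SM** is not, since $L_0(t,-t)=\log\cosh t$.

The last four rows are nonnegative sampled losses, after adding a constant to the last. Indeed, up to a constant, expanded **SSM** is $\bar s-a+\frac12\mathrm{var}(s)$, where $\bar s$ and $\mathrm{var}(s)$ are the mean and variance of the entries of $s=(a,o_{Y_1},\dots,o_{Y_n})$. This quadratic is bounded below.

No nonnegative loss is of **RG** type. For a user with one click, the right side of Definition 2 has minimum $\ell_0-\kappa(N-1)$, which is negative for large $N$.

## 4 Theoretical Results

**Theorem 4 (Dichotomy).** *Fix a regular loss and a rank $K\ge1$.*

1. *If the loss is of **RG** type, the training problem is solvable in polynomial time, and its optimal rankings are those of **RG$^2$**.*
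2. *Otherwise, the training problem is NP-hard.*

**Theorem 5 (Sampled losses).** *Fix a regular nonnegative sampled loss and a rank $K\ge1$. There is a constant $\varepsilon>0$ such that estimating $\mathrm{OPT}$ within $\varepsilon$ is NP-hard, even on binary datasets.*

When the loss can be evaluated efficiently, as in Table 1, Theorem 5 also makes it NP-hard to find an $\varepsilon$-optimal model $(b,P,Q)$.

### 4.1 Taylor Expansion of the Training Objective

Throughout the proof of Theorem 4 we may assume $\beta>0$. If $\ell$ is shift-invariant, adding $\frac12(\mathbb Eo)^2$ preserves regularity and changes nothing once the intercept is minimized out.

For a subspace $V$ of centered vectors, let
$$\Psi(\delta,V)=\inf_{b\in\mathbb R,\;o\in V}L(b\mathbf 1+o;\delta)-\ell_0 .$$
Then $J(Q)=\ell_0+\sum_xw_x\Psi(\delta_x,V)$, where $V$ is spanned by the centered columns of $Q$. For a centered unit vector $v$, we write $\Psi(\delta,v)$ for $\Psi(\delta,\mathbb Rv)$ and put
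$$a_i=\mathbb E[\delta v^i],\qquad m_i=\mathbb E[v^i].$$

**Lemma 6 (Expansion).** *There is $c_0>0$ such that the following hold for centered $\delta$ with $\|\delta\|_\infty\le c_0N^{-2}$, and for centered subspaces of dimension at most $K$.*

1. *The infimum is attained, and $\Psi=\sum_{j\ge2}\Psi_j$ with $\Psi_j$ homogeneous of degree $j$ in $\delta$. Here $\Psi_2=-\kappa\|\Pi_V\delta\|^2$. The terms beyond degree $j$ sum to $O_j((N^2\|\delta\|_\infty)^{j+1})$.*
2. *$|\Psi(\delta,V)-\Psi(\delta,V')|=O(\|\Pi_V-\Pi_{V'}\|_F)$.*
3. *$\Psi_j(\delta,v)=\mathcal P_j(a_1,\dots,a_j;m_1,\dots,m_j)$. The polynomial $\mathcal P_j$ is independent of $N$ and homogeneous of degree $j$ in the $a_i$.*

By homogeneity, $\Psi_j(\delta,v)$ is defined for all centered $\delta$. The leading term $\Psi_2$ is the **RG** objective. The next lemma shows that every loss of another type leaves a remainder.

**Lemma 7 (Rigidity).** *If $\Psi_j(\delta,v)=0$ for all $j\ge3$ and all $N,\delta,v$, then the loss is of **RG** type.*

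For a loss that is not of **RG** type, let $d\ge3$ be the least degree for which $\Psi_d(\delta,v)$ is not always zero. Users with nearly uniform clicks can cancel the quadratic terms and expose $\Psi_d$.

**Lemma 8 (Simulation).** *Suppose we are given a catalog, a rational subspace $U$ of centered vectors, centered rational vectors $\delta_i$ with rational weights $c_i\ge0$, and a rational symmetric matrix $A$ with $A\mathbf 1=0$. On the unit sphere of $U$, define*
$$\Phi(v)=\sum_ic_i\Psi_d(\delta_i,v)-\kappa\langle v,Av\rangle .$$
*Assume that the input length, the magnitudes of its entries, a common denominator of the $\delta_i$, and $1/\varepsilon$ are polynomial in a parameter $\nu$.*

*Then one can construct in polynomial time a training instance, any solution $Q$ of which yields a unit $v\in U$ with $\Phi(v)\le\min\Phi+\varepsilon$. If $K=1$ and the centered column of $Q$ is nonzero, its normalization is within $\varepsilon$ of $v$.*

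These lemmas are proved in Appendices A.1–A.3.

### 4.2 Hardness of the Remainder

**Proposition 9.** *For every regular loss that is not of **RG** type there is a degree $k\ge3$ with the following property. Let $H$ be a homogeneous polynomial of degree $k$ in $\nu$ variables, with polynomially bounded integer coefficients. Finding a minimizer of $H$ on the unit sphere, to any inverse-polynomial accuracy in value, reduces to the training problem at each fixed rank.*

*Proof.* **Step 1: a catalog with Gaussian moments.** We construct rational functions $\xi=(\xi_1,\dots,\xi_\nu)$ on a set $\Omega$ of polynomial size. Under the uniform distribution, their joint moments up to degree $G=2d^2$ will be those of a standard Gaussian vector.

Start with Gauss–Hermite quadrature on $G+1$ nodes and move the nodes slightly to rational points. The Vandermonde system for the moments $0,\dots,G$ then has a positive rational solution. Let $R$ be a common denominator.

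It remains to generate $G$-wise independent uniform symbols from an alphabet of size $R$. For each prime factor $p$ of $R$, counted with multiplicity, take the smallest field of characteristic $p$ with at least $\nu$ elements. Evaluate a random polynomial of degree below $G$ at $\nu$ distinct points, and project the values linearly onto $\mathbb F_p$. The product of these sample spaces has polynomial size.

Next fix a catalog $\Omega_0$ and vectors $\delta_0,\xi_0$ on it with $\Psi_d(\delta_0,\xi_0)\ne0$. Choose this value positive if $\Psi_d$ is positive anywhere. By continuity, we may take $\delta_0$ rational and the unit vector $\xi_0$ proportional to a rational vector.

On the catalog $\Omega_0\times\Omega$, let $U=\mathrm{span}(\xi_0,\dots,\xi_\nu)$. Up to sign, its unit vectors are
$$v=z_0\xi_0+z\cdot\xi,\qquad z_0\in[0,1],\quad|z|^2=1-z_0^2 .$$
With $g$ a standard Gaussian variable and $i\le d$, we have $m_i=\mathbb E(z_0\xi_0+\sqrt{1-z_0^2}\,g)^i$. This is a polynomial in $z_0$ alone.

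**Step 2: users that encode $H$.** For $s\in\mathbb R^\nu$, define polynomials $\mathrm{He}^s_j(\xi)$ by
$$\exp\!\big(t\,s\cdot\xi-t^2|s|^2/2\big)=\sum_jt^j\,\mathrm{He}^s_j(\xi).$$
For rational $\alpha_1,\dots,\alpha_d$, the vector $\delta^s=\sum_{j=1}^d\alpha_j\mathrm{He}^s_j$ is centered. Gaussian integration by parts gives
$$\mathbb E[\delta^sv^i]=\sum_{j=1}^i\alpha_j\binom ij(s\cdot z)^j\,m_{i-j}\qquad(i\le d).\tag{2}$$
Substituting into $\mathcal P_d$ shows that $\Psi_d(\delta^s,v)=p(s\cdot z,z_0)$. The polynomial $p(u,z_0)$ does not depend on $\nu$ and is divisible by $u^d$.

At $u=z_0=1$, the map from $\alpha$ to $(a_1,\dots,a_d)$ in (2) is unitriangular, and the $m_i$ are the moments of $\xi_0$. We may therefore choose $\alpha$ so that $p\not\equiv0$. Let $k\in[d,d^2]$ be its degree in $u$, and let $q(z_0)$ be the leading coefficient.

Write $H(z)=\sum_\iota H_\iota z^\iota$ in multi-index notation. Set $\widehat H=\frac1{k!}\sum_\iota H_\iota\mathrm{He}_\iota$, where $\mathrm{He}_\iota$ is the product of the corresponding monic Hermite polynomials. Let $s=\xi(\omega)$ with $\omega$ uniform in $\Omega$. A second integration by parts gives
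$$\mathbb E_s\big[(1+\gamma\widehat H(s))\,\Psi_d(\delta^s,v)\big]=B_0(z_0)+\gamma\,\chi(z_0)\,H(z/|z|),\tag{3}$$
where
$$B_0(z_0)=\mathbb E\,p\big(\sqrt{1-z_0^2}\,g,\ z_0\big),\qquad\chi(z_0)=q(z_0)(1-z_0^2)^{k/2}.$$
The last term of (3) is zero when $z=0$. All weights are nonnegative for a sufficiently small inverse-polynomial $\gamma>0$.

**Step 3: keeping $\chi$ away from zero.** We replace $B_0$ by a function $B$, independent of $\nu$, whose minimizers all satisfy $\sigma\chi>0$ for one fixed sign $\sigma$.

Suppose first that $\Psi_d\le0$ everywhere. For $z_0<1$, every real $u$ has the form $s\cdot z$, so $p(u,z_0)\le0$. Hence $k$ is even, $\chi\le0$ and $\min\chi<0$. Replacing $\alpha_j$ by $t^j\alpha_j$ replaces $p(u,z_0)$ by $p(tu,z_0)$. As $t\to\infty$, the new function $t^{-k}B_0$ converges uniformly to $(k-1)!!$ times the original $\chi$. For large rational $t$ we can therefore take $B=B_0$ and $\sigma=-1$.

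Otherwise $\Psi_d(\delta_0,\xi_0)>0$. The function $B_1(z_0)=\Psi_d(\delta_0,v)$ is a polynomial with $B_1(1)>0$. It is $O(z_0^3)$, since each $\mathbb E[\delta_0v^i]$ vanishes at $z_0=0$. For $0<\lambda<B_1(1)$, every minimizer of $B_1-\lambda z_0^2$ thus lies in $(0,1)$ and satisfies $B_1'(z_0)=2\lambda z_0$. In particular, each point is a minimizer for at most one $\lambda$.

The minimum value is concave in $\lambda$, so the minimizer is unique for all but countably many $\lambda$. Choose $\lambda$ for which it is unique and is not one of the finitely many zeros of $\chi$. Take $\lambda'\in\kappa\mathbb Q$ close to $\lambda$, and a large integer $\Lambda$. All minimizers of
$$B=B_0+\Lambda(B_1-\lambda'z_0^2)$$
then lie in an interval where $\chi$ is nonzero. The added terms have the form allowed in Lemma 8.

**Step 4: recovering a minimizer.** By compactness there is a constant $\varepsilon_0>0$ such that $\sigma\chi\ge\varepsilon_0$ wherever $B\le\min B+\varepsilon_0$. Encode $\sigma H$ in (3), so that
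$$\Phi(v)=B(z_0)+\gamma\,\sigma\chi(z_0)\,H(z/|z|).$$
Choose $\gamma$ so that the second term has absolute value at most $\varepsilon_0/3$.

Apply Lemma 8 with $\varepsilon\le\varepsilon_0/3$. The resulting vector has $B(z_0)\le\min B+\varepsilon_0$, hence $\sigma\chi(z_0)\ge\varepsilon_0$. Comparison with vectors having the same $z_0$ gives $H(z/|z|)\le\min H+\varepsilon/(\gamma\varepsilon_0)$. ∎

*Proof of Theorem 4.* For a loss of **RG** type,
$$J(Q)=\ell_0-\kappa\sum_xw_x\|\Pi_V\delta_x\|^2 .$$
This is minimized by a leading eigenspace of $\sum_xw_x\delta_x\delta_x^\top$, and a subspace that is optimal within $\varepsilon$ can be computed in polynomial time. The optimal centered scores are $(\rho/\mu)\Pi_V\delta_x$. This proves the first part.

For the second part, consider a graph with edge set $E$ and clique number $\omega$. The Motzkin–Straus theorem and Nesterov's cubic version of it state that
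$$\max_{|z|=1}\sum_{ij\in E}z_i^2z_j^2=\frac12\Big(1-\frac1\omega\Big),\qquad\max_{|z|^2+|u|^2=1}\sum_{ij\in E}u_{ij}z_iz_j=\sqrt{\frac2{27}\Big(1-\frac1\omega\Big)} .$$
Multiply one of these forms by a power of the squared norm to reach degree $k$, and negate it. Distinct clique numbers give optimal values that differ by an inverse polynomial. Proposition 9 therefore determines $\omega$. ∎

**Corollary 10.** *For a regular loss that is not of **RG** type, it is NP-hard to output the users' rankings, with ties, under an optimal rank-one model.*

*Proof.* To decide whether a graph has $\omega\ge j$, compare the join of two copies of it with a clique on $2j-1$ vertices. Their clique numbers $2\omega$ and $2j-1$ are different.

Apply the reduction to their disjoint union, taking $\Omega=\Omega'\times\Omega''$ with one factor for each graph. Let $h',h''$ be the maxima of the two forms. On the sphere, their sum is at most $h'|z'|^2+h''|z''|^2$. At sufficient inverse-polynomial accuracy, the variables of the graph with the smaller maximum are therefore negligible. The other block has norm bounded below, since $\sigma\chi\ge\varepsilon_0$.

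At an optimum some user has nonconstant scores, because $\mathrm{OPT}<\ell_0$. That user ranks by the column of $Q$ or by its negative. Fix $\omega_0\in\Omega_0$. If $h'>h''$, there are $\omega_1,\omega_2\in\Omega'$ such that all items $(\omega_0,\omega_1,\cdot)$ strictly precede all items $(\omega_0,\omega_2,\cdot)$. If $h''>h'$, the analogous statement holds for $\Omega''$. These two statements are incompatible, and both can be checked from the ranking. ∎

### 4.3 Constant-Accuracy Hardness of Sampled Losses

The preceding reduction uses very weak signals. Theorem 5 needs a different construction.

Let $\ell$ be a regular nonnegative sampled loss and put $h(a)=\ell(a;0)$. This function is nonnegative, convex and analytic, with $h'(0)<0$. It is therefore strictly convex and tends to $\infty$ as $a\to-\infty$.

An *energy* $\mathcal E$ in variables $\zeta_1,\dots,\zeta_I\in\mathbb R^K$ is a positively weighted sum of terms of two kinds:

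- *anchors* $h(\theta^\circ\cdot\zeta_i)$;
- *links* $\displaystyle\psi=\min_{\theta\in\mathbb R^K}\Big\{\lambda|\theta-\theta^\circ|^2+\sum_{i\in S}h(\theta\cdot\zeta_i)\Big\}$, where $\lambda>0$ and $|S|\in\{1,2\}$.

Links are continuous, with values in $[0,\lambda|\theta^\circ|^2+2h(0)]$.

A family of energies is *bounded* if three conditions hold. Its weights and parameters come from a fixed finite list. Each variable occurs in boundedly many terms. Each variable has anchors whose vectors $\theta^\circ$ point in both directions along every coordinate axis.

**Lemma 11 (Realization).** *For every bounded family and every $\varepsilon>0$, there are $\varepsilon'>0$ and a polynomial-time map from its energies to binary datasets with the following property. An estimate of $\mathrm{OPT}$ within $\varepsilon'$ yields an estimate of $\min\mathcal E$ within $\varepsilon I$.*

The proof is in Appendix A.4.

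*Proof of Theorem 5.* For some degree bound and some $\varepsilon_1>0$, it is NP-hard to estimate the maximum cut of a bounded-degree graph on $\nu$ vertices within $\varepsilon_1\nu$ (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). We encode this problem by a bounded family, beginning with $K=1$.

**Step 1: a change of sign.** The mixed derivative of $h(\theta\zeta)$ is $h^\times(\theta\zeta)$, where $h^\times(a)=(ah'(a))'$. We have $h^\times(0)<0$. If $h^\times\le0$ on $(0,\infty)$, then $ah'(a)$ is eventually at most a negative constant. This forces $h(a)\to-\infty$, which is impossible. Hence $h^\times(a^\circ)>0$ for some $a^\circ>0$.

The function $A(u)=h(u)+\frac12h(-u)$ has a unique minimizer $u^\circ>0$. Put $\theta^\circ=a^\circ/u^\circ$.

**Step 2: two states for each vertex.** Consider the even, coercive function
$$\mathcal U(\zeta)=h(\zeta)+h(-\zeta)+\Lambda_0\min_\theta\{\theta^2+h(\theta\zeta)\}.$$
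The link is strictly below $h(0)$ when $\zeta\ne0$, so $0$ is not a minimizer for large $\Lambda_0$.

Choose such a $\Lambda_0$ at which the concave function $\Lambda_0\mapsto\min\mathcal U$ is differentiable. All minimizers then have the same link value, hence the same value of $h(\zeta)+h(-\zeta)$. By strict convexity there are exactly two minimizers, $\pm\zeta^*$.

Rescaling $\zeta$ preserves the form of anchors and links. We may thus take $\zeta^*$ so small that $h^\times(a)<0$ for $|a|\le(\theta^\circ+1)\zeta^*$.

**Step 3: edges that prefer different states.** An edge with endpoint variables $\zeta,\zeta'$ receives a new variable $u$, its anchors, and two links. After minimizing over $u$, its cost is
$$\mathcal C(\zeta,\zeta')=\min_{\theta_1,u,\theta_2}\Big\{\Lambda_1\big[\theta_1^2+A(u)+(\theta_2-\theta^\circ)^2\big]+h(\theta_1\zeta)+h(\theta_1u)+h(\theta_2u)+h(\theta_2\zeta')\Big\}.$$
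For $\zeta,\zeta'\in\{\pm\zeta^*\}$ and large $\Lambda_1$, all minimizers lie near $(0,u^\circ,\theta^\circ)$.

Use the coordinates $(x_0,\dots,x_4)=(\zeta,\theta_1,u,-\theta_2,-\zeta')$. Only consecutive coordinates interact. On a box containing all these minimizers, each of the four interactions has a strictly negative mixed derivative.

Let $x$ and $x'$ be minimizers for $(\zeta^*,\zeta^*)$ and $(-\zeta^*,-\zeta^*)$. Then $x_0>x_0'$ and $x_4<x_4'$. Let $j$ be the first index with $x_j\le x_j'$, and exchange the two sequences from index $j$ onward.

If $x_j<x_j'$, the negative mixed derivative makes the total cost strictly smaller. If $x_j=x_j'$, then $j\le3$ and the total cost is unchanged. In that case, the partial derivative in coordinate $j$ vanishes at $x'$ and becomes nonzero when $x'_{j-1}$ is replaced by $x_{j-1}$. One of the new sequences can therefore be improved. In both cases,
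$$c_{\rm same}:=\mathcal C(\zeta^*,\zeta^*)+\mathcal C(-\zeta^*,-\zeta^*)\ >\ \mathcal C(\zeta^*,-\zeta^*)+\mathcal C(-\zeta^*,\zeta^*)=:c_{\rm diff}.$$

Give each edge a second copy of this construction, with $\theta^\circ$ negated and $A(u)$ replaced by $A(-u)$. The copy costs $\mathcal C(-\zeta,-\zeta')$. An edge now costs $c_{\rm same}$ when its endpoint states agree and $c_{\rm diff}$ when they differ.

**Step 4: the reduction.** Give each vertex the term $\Lambda_2\mathcal U$. Degrees are bounded, and the edge costs are bounded and continuous. As $\Lambda_2\to\infty$, every vertex of an optimal configuration therefore approaches $\pm\zeta^*$, uniformly over graphs. Thus
$$\min\mathcal E=\nu\Lambda_2\min\mathcal U+|E|\,c_{\rm same}-(c_{\rm same}-c_{\rm diff})\,\mathrm{MaxCut}+o(1)\,\nu .$$

For $K>1$, place these terms along the first axis. For each variable $\zeta$ and each $j\ge2$, add the anchors $\Lambda_3[h(\zeta^{(j)})+h(-\zeta^{(j)})]$. Compare an optimal configuration with one in which a single variable is reset to zero. This shows that all variables stay in a fixed ball, and that their extra coordinates tend uniformly to zero as $\Lambda_3\to\infty$. The same formula follows, with an additional known constant per variable.

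Fix $\Lambda_2$ and then $\Lambda_3$ large enough, and apply Lemma 11. ∎

## 5 Conclusion

For regular losses in unregularized fixed-rank **MF** with user intercepts, the second-order expansion of Pu et al. is exactly the tractable case, unless P = NP. Regular nonnegative sampled losses do not even admit an additive approximation scheme under the same assumption. Expanding **SSM** thus leads to a much harder problem than expanding **SM**, although both expansions are quadratic.

These results concern worst-case global optimization and do not say which loss ranks better on real data. They do not cover nonsmooth losses, nonuniform negative sampling, or a prescribed positive regularizer. They also exclude objectives that are not per-click averages of a fixed loss, such as the particular weightings of Hu et al. (2008) and of the sampled **RG** variant of Pu et al. (2025). For full **SM**, we have proved hardness only at inverse-polynomial accuracy and with repeated interactions.

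## Appendix A. Theoretical Results

We use two standard facts about finite convex functions (Rockafellar, 1970, Section 8). If such a function is affine along one line, it is affine with the same slope along every parallel line. If it is coercive along one line, it is coercive along every parallel line.

### A.1 Proof of Lemma 6

Write the target as $\eta\delta$ with $\|\delta\|_\infty=1$. Let $u$ be the coordinates of a score vector in an orthonormal basis of $\mathbb R\mathbf 1\oplus V$ that begins with $\mathbf 1$. The loss minus $\ell_0$ is
$$F(u,\eta)=F_0(u)+\eta F_1(u).$$
Since $\|o\|_\infty\le\sqrt N\|o\|$, both functions are holomorphic and uniformly bounded on a ball of radius $\Omega(N^{-1/2})$. By Cauchy's estimates, their derivatives of order $j\le3$ are $O(N^{j/2})$ on the ball of half that radius.

By (1), $\nabla F_0(0)=0$ and $\Sigma:=\nabla^2F_0(0)=\mathrm{diag}(\beta,\mu,\dots,\mu)$. The map
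$$u\mapsto u-\Sigma^{-1}\nabla_uF(u,\eta)$$
has derivative $O(N^{3/2}|u|+N|\eta|)$ and moves the origin by $O(N^{1/2}|\eta|)$. For suitable constants, it is a contraction of the ball $|u|\le c_1N^{-3/2}$ for all complex $|\eta|\le2c_0N^{-2}$.

Its fixed point $u(\eta)$ is holomorphic. For real $\eta$ it is real, and it is the global minimizer by convexity. Cauchy's estimates for the bounded function $F(u(\eta),\eta)$ give the tail bound, and (1) gives $\Psi_2$. This proves part 1.

For part 2, project the centered part of the minimizer for $V$ onto $V'$. This moves it by at most $c_1N^{-3/2}\|\Pi_V-\Pi_{V'}\|_F$, within a ball on which $L$ is $O(\sqrt N)$-Lipschitz. Then exchange the roles of $V$ and $V'$.

For part 3, the degree-$i$ Taylor term of $\ell$ is symmetric in $o$. For $N\ge i$, it has a unique expression as a polynomial in $a,\mathbb Eo,\dots,\mathbb Eo^i$. Invariance under duplication of the catalog shows that one polynomial works for every $N$.

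Substitute $o=b\mathbf 1+tv$. The degree-$i$ coefficients of $F_0$ are then fixed polynomials in $m_1,\dots,m_i$. Those of $F_1$ are linear in $a_1,\dots,a_i$, with such polynomials as coefficients. The fixed-point equation determines the Taylor coefficients of $u(\eta)$ recursively, dividing only by $\beta$ and $\mu$. Since $u(\eta)=O(\eta)$, the coefficient of $\eta^j$ in $F(u(\eta),\eta)$ has the stated form. ∎

### A.2 Proof of Lemma 7

By assumption, $\Psi(\delta,v)=-\kappa\langle\delta,v\rangle^2$ for small $\delta$. Let $o(s)=b(s)\mathbf 1+t(s)v$ be the minimizer for $\delta=sv$. By (1), $t(s)=\rho s/\mu+O(s^2)$.

The function $\delta\mapsto L(o(s);\delta)-\ell_0-\Psi(\delta,v)$ is nonnegative and vanishes at $sv$. Its derivatives in centered directions therefore vanish there. This means that
$$\Theta(s,x)=\ell\big(b(s)+t(s)x;\,o(s)\big)+2\kappa sx$$
takes the same value at every entry $x$ of $v$.

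The coefficient of $s^i$ in $\Theta$ is a polynomial in $x$ of degree at most $i$. By Appendix A.1, its coefficients are fixed polynomials in the moments of $v$. It is constant in $x$ whenever $v$ has more than $i$ distinct entries. Duplicating and slightly perturbing the vector $(1,-1)$ shows that it is also constant for $v=(1,-1)$. This holds for every $i$.

For this $v$ and small $s\ne0$, the function $a\mapsto\ell(a;o(s))$ is thus affine on an interval. By analyticity it is affine on $\mathbb R$. Convexity now shows that $\ell$ is affine in $a$ with a single slope for every even $N$, and duplication extends this to all $N$. The slope is $-\rho$, so
$$L(o;\delta)=L_0(o)-\rho\langle\delta,o\rangle .$$

For any centered unit vector $v$, put $\varphi(t)=\min_bL_0(b\mathbf 1+tv)-\ell_0$. The minimum exists by coercivity along $\mathbf 1$. The function $\varphi$ is convex, and it is analytic by nondegeneracy and the implicit function theorem.

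For small $s$ we have $\min_t\{\varphi(t)-\rho st\}=-\kappa s^2$. Convex duality gives $\varphi(t)=\mu t^2/2$ near zero, and analyticity gives it everywhere. This is Definition 2. ∎

### A.3 Proof of Lemma 8

**Reduction to one direction.** Take the product of the catalog with $\{\pm1\}^{K-1}$, and let $F$ be the span of the sign coordinates. Extend the given vectors so that they ignore the signs. Extend $A$ by zero on the orthogonal complement of all such vectors. We may assume that the space $V$ obtained from $Q$ has dimension $K$, since enlarging it cannot increase the loss. Define
$$\Delta(V)=\big[K-\mathrm{tr}(\Pi_{U\oplus F}\Pi_V)\big]+\big[K-1-\mathrm{tr}(\Pi_F\Pi_V)\big].$$

Choose a unit $v_1\in V$ orthogonal to $F$. Let $v$ be the normalization of $\Pi_Uv_1$, or any unit vector of $U$ if this projection is zero. Put $V'=F\oplus\mathbb Rv$. The first bracket is at least $1-\langle v,v_1\rangle^2$, so
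$$\|\Pi_V-\Pi_{V'}\|_F^2=2\big[K-1-\mathrm{tr}(\Pi_F\Pi_V)\big]+2\big[1-\|\Pi_Vv\|^2\big]\le2\Delta(V).$$

Now consider
$$\mathcal T(V)=\sum_ic_i\eta^{-d}\Big(\Psi(\eta\delta_i,V)+\kappa\eta^2\|\Pi_V\delta_i\|^2\Big)-\kappa\,\mathrm{tr}(A\Pi_V)+\kappa\Lambda\Delta(V).$$
Flipping all signs fixes $\delta_i$ and $v$ and negates $F$. Convexity therefore gives $\Psi(\eta\delta_i,V')=\Psi(\eta\delta_i,v)$. If $1/\eta$ is a sufficiently large polynomially bounded integer, Lemma 6 gives $|\mathcal T(V')-\Phi(v)|\le\varepsilon$ for every unit $v\in U$.

Apart from its last term, $\mathcal T$ is $C$-Lipschitz in $\Pi_V$, with $C$ polynomially bounded. Hence
$$\mathcal T(V)\ge\mathcal T(V')-C\sqrt{2\Delta(V)}+\kappa\Lambda\Delta(V)\ge\mathcal T(V')-\frac{C^2}{2\kappa\Lambda}.$$
For a large polynomially bounded integer $\Lambda$, every $O(\varepsilon)$-minimizer of $\mathcal T$ thus gives an $O(\varepsilon)$-minimizer $v$ of $\Phi$. It also has $2\Delta(V)\le\varepsilon^2$, which proves the claim about $K=1$.

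**Realization by users.** Up to a constant,
$$\mathcal T(V)=\sum_ic_i\eta^{-d}\Psi(\eta\delta_i,V)-\kappa\,\mathrm{tr}(A'\Pi_V),$$
where $A'$ is rational, symmetric and polynomially bounded, and $A'\mathbf 1=0$. Let $g_{yy'}$ be the difference of the coordinate vectors of items $y$ and $y'$. With $t=\max|A'_{yy'}|$,
$$A'+t(N\,\mathrm{Id}-\mathbf 1\mathbf 1^\top)=\sum_{y<y'}(t-A'_{yy'})\,g_{yy'}g_{yy'}^\top .$$
The added matrix changes the trace against $\Pi_V$ by the constant $tNK$, and the coefficients on the right are nonnegative. By Lemma 6,
$$-\kappa\,\mathrm{tr}(g_{yy'}g_{yy'}^\top\Pi_V)=N\eta_1^{-2}\,\Psi(\eta_1g_{yy'},V)+O(N^7\eta_1).$$

Take $1/\eta_1$ to be a large polynomially bounded integer. Up to a constant and a uniform error $\varepsilon$, $\mathcal T$ is now $\sum_x\tilde w_x\Psi(\delta_x,V)$, with polynomially many nonnegative, polynomially bounded weights.

Round the weights to a fine inverse-polynomial grid. The numbers $\tilde w_x(1+\delta_x(y))$ then have a polynomially bounded common denominator, and clearing it gives the counts $r_{x,y}$. Use a training accuracy of at most $\varepsilon/\sum_x\tilde w_x$, and rescale $\varepsilon$ by a constant. ∎

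### A.4 Proof of Lemma 11

**Step 1: removing anchors and weights.** Replace each anchor by a one-variable link with the same $\theta^\circ$ and a large $\lambda$. These links converge to the anchors uniformly on bounded sets.

For every value of a variable $\zeta$, one of its anchors has $\theta^\circ\cdot\zeta\le-c|\zeta|$, for a fixed $c>0$. The replacing link is then at least $\min\{\lambda c^2/4,\ h(-c|\zeta|/2)\}$. At $\zeta=0$, every anchor and its replacement equal $h(0)$, and the original links are bounded everywhere. So resetting a variable outside a fixed ball to zero lowers either energy.

The two minima therefore differ by an arbitrarily small multiple of $I$. All terms are now bounded, so we may round the weights to rationals, clear denominators and repeat terms. We may thus assume that $\mathcal E=\sum_x\psi_x$ is an unweighted sum of $O(I)$ links. Its infimum is approximated, to the accuracy we need, by a configuration in a fixed ball.

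**Step 2: the dataset.** We choose a small $\eta$, then a large integer $W$, and then a small $\phi$. Below, $o(1)$ denotes an error that these successive choices make arbitrarily small, uniformly over the family.

Let $e_0,\dots,e_K\in\mathbb R^K$ be simplex vertices with mean zero and identity covariance. The catalog has one *variable item* for each $\zeta_i$, and $K+1$ *base blocks* $B_0,\dots,B_K$. Each block has even size $T$, with $I/\phi\le T=O(I)$. There are two kinds of users.

- For each $k$, there are $WI$ *reference users*. Each clicks all base items outside $B_k$.
- For each link $x$, with parameters $\lambda,\theta^\circ,S$, there are $T$ *link users*, one for each cyclic shift of the blocks. Each clicks the variable items in $S$ and $n_k$ consecutive items of $B_k$, starting at its shift, where
$$n_k=\Big\lfloor\frac{2\lambda}{\mu\eta^2}\cdot\frac{1+\eta(\mu/\rho)\,\theta^\circ\cdot e_k}{K+1}\Big\rfloor .$$

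For small $\phi$ we have $n_k\le T$, so the dataset is binary. Put $c_x=\ell_0\sum_kn_k-\lambda|\theta^\circ|^2$.

On the base catalog alone, let $\Gamma(s,s')$ be the mean loss of a reference user who gives score $s$ to the clicked items and $s'$ to the others. Let $\Gamma^*=\inf\Gamma$. Since $\rho>0$, we have $\Gamma^*<\ell_0\le\Gamma(s,s)$. We claim that
$$\frac{|D|}{TI}\,\mathrm{OPT}=WK(K+1)\Gamma^*+\frac1I\Big(\sum_xc_x+\inf\mathcal E\Big)+o(1).\tag{4}$$
This proves the lemma. The ratio $|D|/(TI)$ is bounded by a constant, and the finitely many real constants in (4) are needed only to fixed precision.

**Step 3: the upper bound.** Place the items of $B_k$ at $e_k$. Let a link user give an item at position $z$ the score $\eta(b+\theta\cdot z)$. On the base catalog, (1) shows that the total loss of this user's base clicks is
$$c_x+\lambda|\theta-\theta^\circ|^2+(\lambda\beta/\mu)\,b^2+O(\eta),\tag{5}$$
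uniformly for bounded $(b,\theta)$.

Place variable item $i$ at $\zeta_i/\eta$, for a bounded near-optimal configuration $\zeta$. Each link user takes $b=0$ and the minimizing $\theta$ of its link. Each reference user takes fixed scores $(s,s')$ with $\Gamma(s,s')\le\Gamma^*+W^{-2}$.

All scores are bounded independently of $\phi$. A variable item is drawn as a negative with probability at most $n\phi$. This gives the upper bound in (4).

**Step 4: reference users fix the base embedding.** Consider any model whose scaled loss exceeds that upper bound by at most one. We may give all reference users of block $k$ the score vector $o$ of the best one among them.

Let $L^{\rm base}_k$ be their mean loss when negatives are drawn from the base only. Since $f\ge0$, their true mean loss is at least $(1-\phi)^nL_k^{\rm base}$.

Let $o'$ be the restriction of $o$ to the clicked items. Let $s$ be its mean, and let $s'$ be the mean of $o$ on $B_k$. Condition on which negatives fall in $B_k$, and apply Jensen's inequality in every case except the one where none does. With $\pi=(K/(K+1))^n$, this gives
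$$L_k^{\rm base}\ge\Gamma(s,s')+\pi\big[L_0(o')-L_0(s\mathbf 1)\big]\ge\Gamma^*.\tag{6}$$
The reference users thus contribute at least $WK(K+1)\Gamma^*-o(1)$. Link users have nonnegative loss, so the upper bound also forces $L_k^{\rm base}\le\Gamma^*+O(\eta^{-2}/W+\phi)$.

In the shift-invariant case we normalize $s=0$. Otherwise $s$ is bounded, because $\Gamma(s,s')\ge\pi L_0(s\mathbf 1)$. Since $\Gamma^*<\ell_0\le\Gamma(s,s)$, uniform continuity bounds $|s-s'|$ below by a positive constant.

Averaging $o'$ over its upper and lower halves gives
$$L_0(o')\ge L_0(s+t,s-t),\qquad t=\mathbb E|o'-\mathrm{median}(o')|\ge\tfrac12\mathbb E|o'-s| .$$
The function $t\mapsto L_0(s+t,s-t)$ is even, convex, analytic and coercive, hence strictly increasing for $t\ge0$. By (6) and compactness in $s$, $\mathbb E|o'-s|\to0$ as $W\to\infty$ and $\phi\to0$.

The vector $g_k=(o-s\mathbf 1)/(s'-s)$ therefore has mean one on $B_k$ and vanishing mean absolute value on the other base blocks. The matrix of block means of $g_0,\dots,g_K$ tends to the identity. These vectors must then be a basis of the span of $\mathbf 1$ and the columns of $Q$, and $\mathbf 1=\sum_k\gamma_kg_k$ with $\gamma_k\to1$.

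Give item $y$ the position $z_y=\sum_k\gamma_kg_k(y)e_k$. Every score vector is an affine function of these positions. Moreover, all but a fraction $\tau$ of the base items lie within distance $\tau$ of their block's vertex, where $\tau\to0$ as $W\to\infty$ and $\phi\to0$. Call these items *good*.

**Step 5: the lower bound for link users.** Put $\zeta_i=\eta z_i$ for the variable items. For each link, all but a fraction $O(\tau\eta^{-2})$ of its users have only good base clicks. By nonnegativity, we may discard the other users and condition all negatives on being good. For fixed $\eta$, this weakens the lower bound below by $O(\tau+\phi)$.

Write the scores of a remaining user as $\eta(b+\theta\cdot z_y)$, taking $b=0$ in the shift-invariant case. The loss of its base clicks is convex in $(b,\theta)$ and equals (5) up to $o(1)$ on bounded sets. By convexity, outside a fixed ball it already exceeds $c_x+\lambda|\theta^\circ|^2+2h(0)$, which is at least $c_x+\psi_x$.

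Inside that ball, the intercept and the scores of good items are $O(\eta)$. Let $\bar o\in\mathbb R^n$ be the scores of any $n$ good negatives. For every real $a$, the point $((1-\eta)a;0)$ is a convex combination of $(a+\eta b;\bar o)$, with weight $1-\eta$, and a bounded point, with weight $\eta$. Convexity and nonnegativity of $f$ give
$$f(a+\eta b;\bar o)\ge h((1-\eta)a)-O(\eta),$$
uniformly in $a$. The total loss of the user is therefore at least
$$c_x+\lambda|\theta-\theta^\circ|^2+\sum_{i\in S}h\big((1-\eta)\theta\cdot\zeta_i\big)-o(1)\ \ge\ c_x+\psi_x-o(1).$$
Summing over the users proves the lower bound in (4). ∎
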